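# A lower bound for longest-edge branch-and-bound at nondegenerate minimizers of generalized linear multiplicative programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Zhang's outer-space simplicial branch-and-bound algorithm on a fixed generalized linear multiplicative program with $\bar p$ positive exponents, as the tolerance $\epsilon$ tends to zero. The bounds of this algorithm have second-order accuracy, which suggests $O(\log(1/\epsilon))$ iterations at a nondegenerate minimizer. We show that its longest-edge branching rule prevents this. For sufficiently large $\bar p$, any fixed rule for ties between edges, and all but an exponentially small fraction of the outer-space boxes $[\mathbf 1,\bar t]$ with $\bar t\in(1,1.1)^{\bar p}$, we construct an instance that takes at least $\epsilon^{-\bar p/6}$ iterations for every sufficiently small $\epsilon$. The instance does not depend on $\epsilon$. It has one negative exponent and a unique minimizer with quadratic growth. With newest-vertex bisection, the same instance takes $O(\log(1/\epsilon))$ iterations.

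**Keywords** Global optimization · Linear multiplicative program · Branch-and-bound · Longest-edge bisection · Cluster problem

**Mathematics Subject Classification** 90C26 · 90C60 · 65N50

## 1 Introduction

This paper concerns the generalized linear multiplicative program

$$
(\mathrm{GLMP})\qquad \min\ h(x)=\prod_{j=1}^{p}(c_j^\top x+d_j)^{\alpha_j}\quad\text{s.t. } x\in\mathcal X,
$$

where $\mathcal X$ is a polytope on which every factor is positive. The first $\bar p$ exponents are positive and the others are negative. Put $\nu=\ln h$. We call an instance *nondegenerate* if $\nu(x)\ge\nu(x^*)+c\|x-x^*\|^2$ on $\mathcal X$ for some $x^*\in\mathcal X$ and $c>0$.

GLMP is NP-hard [7]. Zhang [11] proposed an outer-space simplicial branch-and-bound algorithm (OSSBBA) that bisects longest edges of simplices in $\mathbb R^{\bar p}$, and stated an iteration bound of order $\epsilon^{-\bar p}$. On a fixed nondegenerate instance one would expect much better. Du and Kearfott [3] and Wechsung, Schaber and Barton [10] showed that, with second-order bounds, the number of boxes clustering at a nondegenerate minimizer does not grow with the accuracy. Their argument counts cells of bounded shape. Longest-edge bisection produces such cells in the plane, by results of Stynes [9] and Adler [2]. Recently, Korotov [5], Adiprasito, Kalmanovich and Solomon [1], and Korotov and Křížek [6] found degenerating branches in higher dimensions, and [1] obtained them for almost all Gaussian simplices of high dimension. However, one branch contributes only logarithmically many iterations, whatever its shape.

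We prove that the number of clustering simplices can grow like a power of $1/\epsilon$ with exponent proportional to $\bar p$. The result, Theorem 5.1, has the following features.

a) For large $\bar p$ and any fixed rule for ties between edges, a single nondegenerate instance needs at least $\epsilon^{-\bar p/6}$ iterations for all sufficiently small $\epsilon$. Thus the order in [11] cannot be reduced to $\epsilon^{-o(\bar p)}$, even on nondegenerate instances and with constants depending arbitrarily on the instance.

b) Such an instance exists for all but an exponentially small fraction of the boxes $[\mathbf 1,\bar t]$ with $\bar t\in(1,1.1)^{\bar p}$. The position of its minimizer is chosen according to the box.

c) One negative exponent suffices. Alternatively, $\nu$ can be separable and strongly convex, with $\mathcal X$ a box.

d) The count is logarithmic on these instances under Maubach's newest-vertex bisection [8]. It is also logarithmic for OSSBBA on instances without negative exponents, provided that ties between nodes favour the deepest node (Theorem 5.2).

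Sect. 2 reduces the analysis to counting nodes of a bisection tree. Sect. 3 constructs a stable cycle of bisections in which exponentially many simplices share one triangle. Sect. 4 reaches this cycle from the initial simplex of OSSBBA. Sect. 5 derives the complexity bounds, and Sect. 6 concludes.

## 2 Problem reformulation

We recall the method of [11]. Write $y_j(x)=c_j^\top x+d_j$, and let $[1/\bar t_j,1/\underline t_j]$ be the range of $y_j$ on $\mathcal X$ for $j\le\bar p$. We assume $\underline t_j<\bar t_j$. The initial simplex $\mathcal S^0$ has its corner at $\underline t$ and legs of lengths $\bar p(\bar t_j-\underline t_j)$ in the positive coordinate directions. Define

$$
g(t)=\min_{x\in\mathcal X}\Big\{\sum_{j\le\bar p}\alpha_j\big(t_jy_j(x)-1\big)+\sum_{j>\bar p}\alpha_j\ln y_j(x)\Big\},\qquad \psi(t)=g(t)-\sum_{j\le\bar p}\alpha_j\ln t_j .
$$

The function $g$ is concave, and

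$$
\psi(t)=\min_{x\in\mathcal X}\Big\{\nu(x)+\sum_{j\le \bar p}\alpha_j\big(t_jy_j(x)-1-\ln (t_jy_j(x))\big)\Big\}.\tag{1}
$$

Hence $\psi^*:=\min_{\mathcal S^0}\psi$ equals $\min_{\mathcal X}\nu$, and it is attained at $t_j=1/y_j(x^*)$ for every minimizer $x^*$. A simplex with vertices $v^i$ receives the bound

$$
LB(\mathcal S)=\min_{w\ge0,\ \sum w_i=1}\Big\{\sum_i w_ig(v^i)-\sum_{j\le\bar p}\alpha_j\ln\Big(\sum_iw_iv^i_j\Big)\Big\}.\tag{2}
$$

The upper bound $UB$ is the least value of $\psi$ at a vertex generated so far. Each iteration selects a stored simplex with least $LB$, and the algorithm stops if $UB-LB\le\epsilon$. Otherwise a longest edge is bisected. This gives two children, each obtained by replacing one endpoint with the midpoint. Children with $UB-LB\le\epsilon$ are deleted, and the algorithm also stops if no simplex remains.

A *fixed rule* for ties chooses the longest edge using only the simplex and its ancestors. It determines an infinite *bisection tree* with root $\mathcal S^0$. By Kearfott's theorem [4], a node of depth $k$ satisfies

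$$
\operatorname{diam}\mathcal S\le(\sqrt3/2)^{\lfloor k/\bar p\rfloor}\operatorname{diam}\mathcal S^0.\tag{3}
$$

**Lemma 2.1** *Let $C=\max_{j\le\bar p}\alpha_j/(2\underline t_j^2)$. The following hold for any choice of the bisected edges.*

*(i) Every node with $LB(\mathcal S)<\psi^*-\epsilon$ is bisected by the algorithm.*

*(ii) Every node satisfies $LB(\mathcal S)\ge\min_i\psi(v^i)-C(\operatorname{diam}\mathcal S)^2$.*

*(iii) Every node bisected by the algorithm satisfies $LB(\mathcal S)\le\psi^*$ and $C(\operatorname{diam}\mathcal S)^2>\epsilon$.*

*Proof* By concavity of $g$, the bound of a child is at least that of its parent. So all ancestors of the node in (i) also have bounds below $\psi^*-\epsilon\le UB-\epsilon$. Such nodes are never deleted, and the algorithm cannot stop while one is stored. This proves (i).

Part (ii) follows by expanding $\sum_j\alpha_j\ln t_j$ to second order at $\sum_iw_iv^i$.

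For (iii), consider a current leaf containing a minimizer. If it is stored, the least bound is at most $\psi^*$. If it was deleted, then $UB-\epsilon\le\psi^*$, and a bisected node has $LB<UB-\epsilon$. The last inequality follows from (ii) and $UB\le\min_i\psi(v^i)$. ∎

The next lemma allows us to follow a chosen set of vertices and *discard* the others. It is a form of the face-lifting argument of [1].

**Lemma 2.2** *Let $Y$ be a set of at least two vertices of a node. Some descendant, possibly the node itself, has all points of $Y$ as vertices and is bisected along a longest edge of $Y$.*

*Proof* While the bisected edge has an endpoint outside $Y$, pass to the child in which that endpoint is replaced. By (3), this process stops. ∎

A *move* on a finite point set consists of disjoint edges $[a_i,b_i]$, each longer than every other segment spanned by the points and the midpoints $(a_i+b_i)/2$. The move replaces each $b_i$ by its midpoint. In particular, bisecting a unique longest edge is a move. A *run* is a finite sequence of moves and discards. A midpoint *descends* from both endpoints, and we extend this relation reflexively and transitively.

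**Lemma 2.3** *Let a run transform $Y$ into $Y'$, and let $y'\in Y'$ descend from $y\in Y$. The following holds for all sufficiently small $\eta$ and all $u\ge0$. If a node has a vertex within $\eta$ of each point of $Y$, and $u$ further vertices within $\eta$ of $y$, then some descendant has the same property for $Y'$ and $y'$.*

*Proof* Taking midpoints does not increase the error. For small $\eta$, every longest edge of the retained vertices therefore corresponds to an unfinished edge of the current move, and Lemma 2.2 applies.

We carry the extra vertices along a chain of descent from $y$ to $y'$. If they must pass to the midpoint of $[a,b]$, replace endpoints in their group until that group has one vertex, and then replace the vertex near $b$. If they must stay at $a$, replace the vertex near $b$ at once. ∎

## 3 A stable cycle of bisections

### 3.1 Construction of the cycle

We work in $\mathbb C\times H$, where $H$ is a Euclidean space, and call the second component the *height*. Let $\lambda=(-1+i)/2$, so that $(1+\lambda)/2=\lambda^3$. At *stage* $s$, the coordinates $(w,z)$ denote the point $(\lambda^sw,2^{-s/2}z)$. The midpoint of $(w,z)$ and $(w',z')$ thus has coordinates $\big((w+w')/(2\lambda),(z+z')/\sqrt2\big)$ at the next stage.

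Fix a large integer $L$. For each $n$ modulo $L$, take unit vectors $e_0^n,e_1^n,e_2^n,\tilde e_1^n,\tilde e_2^n$. Also take vectors $m_k^n,\tilde m_k^n$ of squared lengths $6,2,22$ for $k=1,2,3$. All these vectors are mutually orthogonal, except that $\langle m_3^n,\tilde m_3^n\rangle=-6$. Set

$$
\begin{aligned}
a_0^n&=6e_0^n+m_1^n-\tfrac12(m_3^{n-1}+\tilde m_3^{n-1}),& b_0^n&=\tilde m_1^n-m_3^{n-1},\\
a_1^n&=\sqrt{58}\,e_1^n+m_2^n-m_1^n/\sqrt2,& b_1^n&=\sqrt{58}\,\tilde e_1^n+\tilde m_2^n-\tilde m_1^n/\sqrt2,\\
a_2^n&=\sqrt{34}\,e_2^n+m_3^n-m_2^n/\sqrt2,& b_2^n&=\sqrt{34}\,\tilde e_2^n+\tilde m_3^n-\tilde m_2^n/\sqrt2 .
\end{aligned}
$$

The squared lengths are $50$ and $28$ in the first row, $63$ in the second, and $57$ in the third. Let $A_r^n,B_r^n$ be the $L$-periodic solution of

$$
\begin{gathered}
A_{r+1}^n=\frac{A_r^n+a_r^n}{\sqrt2},\qquad B_{r+1}^n=\frac{B_r^n+b_r^n}{\sqrt2}\qquad(r=0,1,2),\\
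A_0^{n+1}=\frac{A_3^n+B_3^n}{\sqrt2},\qquad B_0^{n+1}=\sqrt2A_3^n .
\end{gathered}\tag{4}
$$

It exists and is unique, because one period contracts by $1/2$ in the norm $\max(\|A\|,\|B\|)$. Finally, put

$$
(w_0,w_1,w_2,w_3)=(-1-i,\ 3+i,\ 2-2i,\ 1).
$$

For $s=4n+r$ with $0\le r\le 3$, the configuration $Z_s$ consists of three kinds of points, given in the coordinates of stage $s$.

* The *triangle* has vertices $K_s=(6,0)$, $K_{s+1}=(6\lambda,0)$ and $K_{s+2}=(6\lambda^2,0)$.
* There is one *anchor* for each of the $6L$ vectors $f=a_k^{n'},b_k^{n'}$. If $k\equiv s\pmod 2$, it is *active* and lies at $(6\lambda,f)$. Otherwise it is *waiting* and lies at $(6\lambda^2,f/\sqrt2)$.
* The two *carriers* are $A=(w_r,A_r^n)$ and $B=(w_r,B_r^n)$. For $r=0$ we take instead $B=(\lambda w_1,B_1^n/\sqrt2)$.

In stage $s$, each of the following *moving points* is replaced by the midpoint of the edge to its *partner*.

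| Moving point | Partner |
|---|---|
| $K_s$ | $K_{s+1}$ |
| every active anchor | $K_s$ |
| $A$, for $r=0,1,2$ | the active anchor $a_r^n$ |
| $B$, for $r=1,2$ | the active anchor $b_r^n$ |
| $B$, for $r=3$ | $A$ |
| $A$, for $r=3$ | the waiting anchor $b_0^{n+1}$ |

Substitution in (4) shows that these replacements turn $Z_s$ into $Z_{s+1}$. For $r=3$, the image of $B$ is the new $A$, and the image of $A$ is the new $B$.

Let $T(x)$ be the squared distance from a moving point $x$ to its partner. The next lemma shows that the replacements, taken in decreasing order of $T$, are longest-edge bisections.

**Lemma 3.1** *For sufficiently large $L$, the following hold in the coordinates of every stage $s$.*

*(i) Every moving point has $T(x)\ge90$. If its partner $y$ also moves, then $T(y)<T(x)$.*

*(ii) If $x$ moves and $y\in Z_{s+1}$ is not its partner, then $\|x-y\|^2<T(x)$.*

*(iii) If $x,y$ move and neither is the partner of the other, then $\|x-y\|^2<\max(T(x),T(y))$.*

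*(iv) Any two points of $Z_{s+1}$ have squared distance less than $90$.*

*Proof* Split each height into its $e$-part and its $m$-part. By (4), the $m$-parts of the carrier heights are

$$
A_0^n:\ \tfrac12(m_3^{n-1}+\tilde m_3^{n-1}),\qquad A_r^n:\ m_r^n/\sqrt2,\qquad B_r^n:\ \tilde m_r^n/\sqrt2\quad(r=1,2,3).
$$

Their $e$-parts are geometrically convergent series with nonnegative coefficients. Thus $e$-parts never contribute negatively to an inner product.

As $L\to\infty$, each newly added $e$-vector becomes orthogonal to the carriers. The squared lengths of the $e$-parts then tend to $48$ for $A_0$, to $84$ for $B_0$, and to $42,50,42$ for both carriers at $r=1,2,3$. The inner product of the $e$-parts of $A_3$ and $B_3$ tends to $6$. Indeed, these values are stationary under (4):

$$
48=42+6,\quad 84=2\cdot42,\quad 42=\tfrac{48+36}2=\tfrac{84}2,\quad 50=\tfrac{42+58}2,\quad 42=\tfrac{50+34}2,\quad 6=\tfrac{42+6}8 .
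$$

We compute with these limits. Only finitely many strict inequalities occur, so they persist for large $L$.

For $x=(w,z)$ and $y=(w',z')$, write

$$
Q(x,y)=\|x-y\|^2-\|z\|^2=|w-w'|^2+\|z'\|^2-2\langle z,z'\rangle .
$$

For $K_s$ and the active anchors, the value of $Q$ at the partner is $90$. For the carriers we obtain the following values.

| Carrier | Squared height | $Q$ at the partner | $T$ | $T$ of the partner |
|---|---|---|---|---|
| $r=0$ | 56 | $20+50+16=86$ | 142 | 140 |
| $r=1$ | 45 | $40+63+6=109$ | 154 | 153 |
| $r=2$ | 51 | $50+57+2=109$ | 160 | 147 |
| $B$, $r=3$ | 53 | $0+53-6=47$ | 100 | 99 |
| $A$, $r=3$ | 53 | $10+14+22=46$ | 99 | does not move |

This proves (i).

The negative inner products between anchor vectors are

$$
\begin{gathered}
\langle a_0^{n+1},a_2^n\rangle=\langle a_0^{n+1},b_2^n\rangle=-8,\qquad \langle b_0^{n+1},a_2^n\rangle=-22,\qquad \langle a_2^n,b_2^n\rangle=-6,\\
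\langle a_0^n,a_1^n\rangle=\langle b_0^n,b_1^n\rangle=-6/\sqrt2,\qquad \langle a_1^n,a_2^n\rangle=\langle b_1^n,b_2^n\rangle=-2/\sqrt2 .
\end{gathered}
$$

Apart from partners, the only negative $m$-contributions between a carrier height and an anchor vector are these:

* $-8$ for $(A_0^n,b_0^n)$, $(\sqrt2A_3^n,a_0^{n+1})$ and $(\sqrt2B_3^n,a_0^{n+1})$;
* $-6$ for $(\sqrt2A_3^n,b_2^n)$ and $(\sqrt2B_3^n,a_2^n)$.

In the coordinates of stage $s$, the set $Z_{s+1}$ consists of three triangle vertices, the waiting anchors $(-3i,f/\sqrt2)$, the anchor images $((3+3i)/2,f/2)$, and two carriers. These carriers have the following positions and squared heights:

$$
r=0:\ (-2+i,\,22.5);\quad r=1:\ (2i,\,25.5);\quad r=2:\ (\lambda,\,26.5);\quad r=3:\ (1,\,28),\ (\tfrac{1-3i}2,\,11.25).
$$

The following are therefore upper bounds for $Q(x,y)$ when $y$ is not the partner of $x$.

| $x$ | Triangle vertex | Waiting anchor | Anchor image | Carrier of $Z_{s+1}$ |
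|---|---|---|---|---|
| $K_s$ | 45 | $45+31.5$ | $22.5+15.75$ | $87.5$ |
| active anchor | 45 | $45+31.5+6$ | $22.5+15.75+22$ | $53+22$ |
| carrier, $r\le2$ | 50 | $25+31.5$ | $12.5+15.75+8$ | $12.5+26.5$ |
| carrier, $r=3$ | 25 | $10+34.5$ | $2.5+15.75$ | $28$ |

The four rows are strictly below $90,90,86,46$, respectively. This proves (ii). The first column includes $y=K_s$, so it also proves (iii) for a carrier and $K_s$.

Four cases of (iii) remain.

* For two active anchors, let $y$ be the one with smaller height. Then $Q\le\max(63,\,50+16,\,28+44,\,57+12)<90$.
* For a carrier $x$ with $r=0,1,2$ and an active anchor other than its partner, $Q$ is at most $77,103,107$. These are below $86,109,109$.
* For an active anchor $x$ and a carrier with $r=3$, we have $Q\le25+53<90$.
* For the two carriers with $r=1,2$, we have $Q\le51<109$.

Finally, two points of $Z_{s+1}$ stay in place until one of them moves in a later stage. In the coordinates of that stage their squared distance is below $161$, by (i)–(iii). In the present coordinates it is below $161/2$, which proves (iv). ∎

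Fix such an $L$ from now on.

### 3.2 Stability and counting

Let $F_0=0,F_1=1,F_2=1,\dots$ be the Fibonacci numbers.

**Theorem 3.1** *There is $\eta_0>0$ with the following property. Suppose that, after a similarity, a node has a vertex within $\eta_0$ of each point of $Z_3$, and $u$ further vertices within $\eta_0$ of the carrier $A$. Let $\Delta_0$ be the triangle with the vertices $K_3',K_4',K_5'$ corresponding to $K_3,K_4,K_5$. Put*

$$
t^*=\tfrac15(K_3'+2K_4'+2K_5'),\qquad \Delta_n=t^*+(-\tfrac14)^n(\Delta_0-t^*).
$$

*Then, for every $n\ge0$, the triangle $\Delta_n$ is a face of at least $F_{n+1}^u$ nodes.*

*Proof* We represent each carrier by a nonempty group of vertices and follow the stages using Lemma 2.2. There are finitely many stages up to similarity. Hence the inequalities of Lemma 3.1 tolerate errors up to $\kappa2^{-s/2}$ at stage $s$, for a constant $\kappa>0$. Under this tolerance, every longest edge joins an unfinished moving point or group to its partner.

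We replace the moving endpoint, with one exception. When $r=3$ and an edge joins the two carrier groups, we may replace either endpoint, provided the group $A$ stays nonempty. In both cases the midpoint joins the new group $A$.

We check the tolerance. Translate the ideal configuration by at most $\eta_0$ so that its origin is $t^*$. This is possible because $1+2\lambda+2\lambda^2=0$.

The actual triangle vertices satisfy $K_{s+3}'=(K_s'+K_{s+1}')/2$. So $K_s'+2K_{s+1}'+2K_{s+2}'=5t^*$ for all $s$. Since $1+2x+2x^2$ divides $1+4x^4$,

$$
K_{s+4}'-t^*=-\tfrac14(K_s'-t^*).
$$

Thus the triangle at stage $4n+3$ is $\Delta_n$, and the triangle errors are $O(\eta_02^{-s/2})$.

An active anchor $K_{s+1}'+f$ is replaced by $K_{s+3}'+f/2$. The anchor errors are therefore also $O(\eta_02^{-s/2})$.

In one period, a carrier vertex is averaged at most once with another carrier vertex and then three times with anchors. If $\rho_n$ is the largest carrier error at stage $4n+3$, then

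$$
\rho_{n+1}\le\rho_n/8+O(\eta_04^{-n}).
$$

Hence $\rho_n=O(\eta_04^{-n})$. The constants do not depend on $u$, $n$ or our choices. For small $\eta_0$, the tolerance holds throughout by induction.

It remains to count the choices, since different choices lead into disjoint subtrees. Let $N_n(k)$ count the nodes obtained at stage $4n+3$ in which $A$ has $1+k$ vertices and $B$ has $1+u-k$.

We may replace all of $B$ and $x\le k$ vertices of $A$, with the last replacement in $B$. There are $\binom{u-k+x}{x}$ such sequences, and the new group $A$ has $1+u-k+x$ vertices. Therefore

$$
N_{n+1}(k)\ge\sum_{x=0}^k\binom kxN_n(u-k+x).
$$

Starting from $N_0(u)=1$, the binomial theorem gives $N_n(k)\ge F_{n+1}^kF_n^{u-k}$, with $0^0=1$. Take $k=u$. ∎

## 4 Reaching the cycle from the initial simplex

The legs of $\mathcal S^0$ are orthogonal, so the configuration of Theorem 3.1 must first be produced by bisections. To *pull* points toward $v$ means to replace them successively by their midpoints with $v$.

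We use the following observation repeatedly. Among orthogonal vectors of distinct lengths, possibly including $0$, any number of the next longest vectors can be pulled toward the longest one, $v$, in decreasing order of length. Indeed, if $v'$ is next in order, its edge to $v$ has squared length $\|v\|^2+\|v'\|^2$. Every other edge is shorter, because all inner products are nonnegative, the midpoints have squared norm below $\|v\|^2/2$, and their squared distances to $v$ are also below $\|v\|^2/2$.

**Lemma 4.1** *Let $Z$ be a finite Euclidean point set and let $\eta>0$. There is a run that starts from finitely many mutually orthogonal nonzero vectors and ends, up to similarity, within $\eta$ of $Z$. Its longest initial vector $G$ is at least twice as long as the others, and every final point descends from $G$.*

*Proof* We first reduce to vertices of a cube. Scale $Z$ into $[-1,1]^r$ and approximate each $z\in Z$ by an average of $2^s$ sign vectors, indexed by $(z,\varepsilon_1,\dots,\varepsilon_s)$ with $\varepsilon_l=\pm1$.

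Append $s$ blocks to these vectors. Block $l$ is $\varepsilon_l$ times a row of a Hadamard matrix, with different rows for different $(z,\varepsilon_1,\dots,\varepsilon_{l-1})$. Choose the order $M_l$ of this matrix large enough to supply the rows and to satisfy $M_l>2(r+M_1+\dots+M_{l-1})$.

For $l=s,\dots,1$, bisect the pairs that differ only in $\varepsilon_l$ and keep only their midpoints. These pairs have squared distance at least $4M_l$. All other pairs of points and midpoints have squared distance at most $2M_l+4(r+M_1+\dots+M_{l-1})<4M_l$. So this is a run. It ends at the chosen approximation of $Z$, and it remains a run after a small perturbation.

It therefore suffices to approximate a similar copy of any $N$ vertices $(\sigma_{1i},\dots,\sigma_{Ri})$, $i\le N$, of $\{0,1\}^R$. By inserting constant coordinates, assume that $R$ is a power of two and that $\sigma_{ji}=0$ for odd $j$.

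For small $\omega>0$, start from orthogonal vectors $G$, $2v_j^\sigma$ and $2^R\xi_{ji}$, where $j\le R$, $i\le N$, $\sigma\in\{0,1\}$, and

$$
\|G\|=2^{R+5},\qquad \|v_j^\sigma\|^2=1-\omega(NR\sigma+j),\qquad \|\xi_{ji}\|^2=\omega\big(NR\sigma_{ji}+N(R-j)+N-i+1\big).
$$

**Step 1.** Pull all $2v_j^\sigma$ toward $G$ and discard $G$. With $c=G/2$, this gives the *far* points $c+v_j^\sigma$. Call the other points *near*.

**Step 2.** For $j=1,\dots,R$, pull all near points toward $c+v_j^0$. After $j$ rounds they are $o_j+2^{R-j}\xi$, where

$$
o_j=(1-2^{-j})c+\sum_{l\le j}2^{l-j-1}v_l^0 .
$$

Put $D=\|c-o_j\|\ge16$. In the next round, edges from unmoved near points to far points have length at least $D-2$. All other edges have length at most $D/2+2$. The squared length of the edge to $c+v$ is

$$
D^2+4^{R-j}\|\xi\|^2+(1-2\theta)\|v\|^2,\tag{5}
$$

where $\theta$ is the coefficient of $v$ in $o_j$. For small $\omega$ and $j<R$, the last term is largest for $v=v_{j+1}^0$. Hence these pulls are moves, taken in decreasing order of $\|\xi\|$.

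**Step 3.** After the last round, (5) ranks the far points in the order $v_1^1,\dots,v_R^1,v_1^0,\dots,v_R^0$. It ranks the near points with $\sigma_{ji}=1$ before those with $\sigma_{ji}=0$, each class in lexicographic order of $(j,i)$. We can therefore pull each near point $(j,i)$ once toward $c+v_j^{\sigma_{ji}}$, discarding each far point when its turn is over. Up to similarity, we obtain

$$
q_{ji}=v_j^{\sigma_{ji}}+\xi_{ji},\qquad \|q_{ji}\|^2=1+\omega\big(N(R-j)+N-i+1-j\big).
$$

These norms decrease strictly in lexicographic order.

**Step 4.** Regard $j$ as a row index. Merge rows $1$ and $2$ column by column, keeping only the midpoints. Then merge rows $3$ and $4$, and so on.

Different rows are orthogonal. Points in an odd row share a vector $v_j^0$, so their mutual edges are not the longest. Merged points have about half the squared norm of unmerged ones, and all inner products are nonnegative. The unique longest edge thus always joins the first remaining points of the two current rows.

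The merged rows again have lexicographically decreasing norms, and each shares a fixed component. So the merging can be repeated until one row remains. Its points are $R^{-1}\sum_jq_{ji}$. As $\omega\to0$, their squared distances tend to $2/R^2$ times the required Hamming distances. All of them descend from $G$. ∎

**Theorem 4.1** *There are $p_0$ and $c_0>0$ such that the following holds for $\bar p\ge p_0$ and $\underline t=\mathbf 1$. For all $\bar t\in(1,1.1)^{\bar p}$ outside a set of relative volume at most $e^{-c_0\bar p}$, every longest-edge bisection tree of $\mathcal S^0$ has a node satisfying the hypothesis of Theorem 3.1, with $u\ge0.97\bar p$ and $\Delta_0\subset\prod_j[1,\bar t_j)$.*

*Proof* Move the corner to $0$ and rescale, so that for uniformly random $\bar t$ the leg lengths are independent and uniform on $(0,1)$. Apply Lemma 4.1 to $Z_3$ with accuracy $\eta_0/2$.

Fix a large constant $J$. We require legs $h_1,\dots,h_J$ with $\|h_j\|^2$ close to $10^{-4}3^{-j}$. We also require legs whose lengths are close to those of the initial vectors of Lemma 4.1 other than $G$, scaled so that $\|G\|^2=10^{-4}3^{-J}$. This asks that finitely many fixed, disjoint open intervals in $(0,0.01)$ each contain a leg length.

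Call a leg *long* if its length exceeds $0.01$. We further require at least $0.98\bar p$ long legs, and distinct lengths. By the union bound and Hoeffding's inequality, these requirements fail with probability exponentially small in $\bar p$. Discard all legs that are neither long nor required.

**Entering the box.** Let $v_1$ be the longest leg. Pull all other legs $v$ toward it, keep $0$, and discard $v_1$. The resulting points $y=(v_1+v)/2$ satisfy

$$
\|y-y'\|<\min(\|y\|,\|y'\|),\qquad \|y/2-y'\|<\|y'\|,\qquad \|y\|/2<\|y'\| .
$$

They can therefore be pulled toward $0$ in decreasing order of norm, for any number of rounds. After $\lceil\log_2\bar p\rceil$ rounds they lie, in the original coordinates, in $\prod_j[1,\bar t_j)$. So will all their later midpoints. Discard $0$. What remains is a similar copy of the retained legs other than $v_1$, and we identify it with those legs.

**Forming a tight group.** Pull the other long legs toward the longest remaining one, $v_2$, and discard $v_2$. Then, for $j=1,\dots,J$, pull this group toward $h_j$ and discard $h_j$. Before round $j$, the group consists of points $x_j+2^{-j}v$, where

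$$
x_1=v_2/2,\qquad x_{j+1}=(x_j+h_j)/2,\qquad \|2^{-j}v\|<\|x_j\| .
$$

The edge from such a point to $h_j$ has squared length $\|x_j\|^2+4^{-j}\|v\|^2+\|h_j\|^2$. Every other edge at that point is shorter, by orthogonality and, for edges to moved points, by convexity.

We have $\|x_j\|^2>\|h_j\|^2/2$, while all later legs have squared length below $\|h_j\|^2/2$. Moved points have squared norm below $\|x_j\|^2/2+\|h_j\|^2/4$. Hence all edges among legs and moved points have squared length below $\|x_j\|^2+\|h_j\|^2$. The pulls are therefore longest-edge bisections.

At the nominal lengths, the ratios $r_j=\|x_j\|^2/\|h_j\|^2$ satisfy $r_{j+1}=\frac34(r_j+1)$. They tend to $3$, uniformly in $\|v_2\|\le1$. Consequently $\|x_{J+1}\|/\|h_J\|\to1$, and the radius of the final group is $O((\sqrt3/2)^J)\|h_J\|$.

Choose $J$ large and then the intervals narrow. The group is then as close as we wish to a vector $G$ of the required length, orthogonal to the remaining legs. These choices do not depend on $\bar p$. Lemma 2.3 now carries the group to the carrier $A$, with $u\ge0.98\bar p-3\ge0.97\bar p$. ∎

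## 5 Complexity of the algorithm

### 5.1 The lower bound

**Theorem 5.1** *Let $\bar p\ge p_0$, and fix a rule for ties between longest edges. For all $\bar t\in(1,1.1)^{\bar p}$ outside a set of relative volume at most $e^{-c_0\bar p}$, there is a nondegenerate instance of GLMP with box $[\mathbf 1,\bar t]$ on which OSSBBA performs at least $\epsilon^{-\bar p/6}$ iterations for every sufficiently small $\epsilon$. The instance can be chosen in either of the following forms.*

*(I) It has $p=\bar p+1$ and exponents $(1,\dots,1,-\frac12)$.*

*(II) The set $\mathcal X$ is a box, and $\nu$ is separable and strongly convex.*

*Proof* Take $t^*$ and $\Delta_n$ from Theorems 3.1 and 4.1. Some coordinate is nonconstant on $\Delta_0$, and we call it the first. Then $1<t_1^*<\bar t_1$. Put $x_j^*=1/t_j^*$. In both instances the factors with positive exponent are the variables $x_j\in[1/\bar t_j,1]$.

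For (I), add variables $r_j\ge|x_j-x_j^*|$ for $j\ge2$, and impose

$$
y:=2x_1/x_1^*-1-4\sum_{j\ge2}r_j\ge\tfrac12 .
$$

Minimize $y^{-1/2}\prod_jx_j$. Each $x_j$ attains its entire interval when the other coordinates equal those of $x^*$, so the box is as prescribed. With $\rho=x_1/x_1^*$ we have $0<2\rho-1<1.2$ and $\ln(x_j/x_j^*)\ge-1.1r_j$. It follows that

$$
\nu(x,r)-\nu(x^*,0)\ge\frac12\ln\Big(1+\frac{(\rho-1)^2}{2\rho-1}\Big)+\Big(\frac2{1.2}-1.1\Big)\sum_{j\ge2}r_j .
$$

Thus the instance is nondegenerate.

For (II), minimize

$$
\prod_j\frac{x_j}{(x_j-x_j^*/2)(2x_j^*-x_j)}
$$

over the product of the intervals. The logarithm of each term is strongly convex there and stationary at $x_j^*$.

In both cases $\psi(t^*)=\psi^*$. The minimizer can be shifted by a small amount $\tau$ of either sign in the coordinate $x_1$. Insert the shifted point in the definition of $g$. By stationarity at $\tau=0$,

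$$
g(t)\le g(t^*)+\langle x^*,t-t^*\rangle+(t_1-t_1^*)\tau+C_1\tau^2
$$

for some $C_1>0$. For $t$ near $t^*$ we may take $\tau=-(t_1-t_1^*)/(2C_1)$, which gives

$$
g(t)\le g(t^*)+\langle x^*,t-t^*\rangle-\frac{(t_1-t_1^*)^2}{4C_1}.\tag{6}
$$

Let $\mathcal S$ have the face $\Delta_n$. In (2), give the vertices of $\Delta_n$ the weights $\frac15,\frac25,\frac25$. Their weighted mean is $t^*$. For large $n$, (6) therefore yields

$$
LB(\mathcal S)\le\psi^*-c_116^{-n},
$$

with $c_1>0$ independent of $n$ and $\mathcal S$.

Choose the largest $n$ with $c_116^{-n}>\epsilon$. By Lemma 2.1(i) and Theorem 3.1, the algorithm bisects at least $F_{n+1}^u$ nodes. With $\varphi=(1+\sqrt5)/2$, we have $F_{n+1}\ge\varphi^{n-1}$. So this number is at least $c_2\epsilon^{-u\log_{16}\varphi}$ for some $c_2>0$. Finally,

$$
u\log_{16}\varphi>0.97\cdot0.173\,\bar p>\bar p/6,
$$

and the strict inequality absorbs $c_2$ for small $\epsilon$. ∎

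**Remark 5.1** The proof counts nodes whose bounds are below $\psi^*-\epsilon$. The result therefore holds for any node selection rule, and even if the optimal value is supplied in advance.

### 5.2 Upper bounds

The next theorem identifies the source of the difficulty. Its second part is the argument of [3, 10], applied to the bound (2).

**Theorem 5.2** *Fix an instance of GLMP. The constants below may depend on it.*

*(i) OSSBBA performs $O(\epsilon^{-2.41\bar p})$ iterations.*

*(ii) Suppose that the instance is nondegenerate and that the bisection rule gives diameters $O(2^{-k/\bar p})$ at depth $k$. Then the number of iterations is $O(\log(1/\epsilon))$.*

*(iii) Suppose that all exponents are positive and that ties for the least bound favour the deepest node. Then OSSBBA performs $O(\log(1/\epsilon))$ iterations.*

*Proof* By Lemma 2.1(iii) and (3), every node bisected by OSSBBA has depth at most $\bar p\log_{4/3}(1/\epsilon)+O(1)$. Since $\log_{4/3}2<2.41$, this proves (i).

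For (ii), nondegeneracy and (1) give $\psi(t)\ge\psi^*+c\|t-t^*\|^2$ on $\mathcal S^0$, where $t_j^*=1/y_j(x^*)$. By Lemma 2.1(ii)–(iii), a bisected node of depth $k$ lies within $O(2^{-k/\bar p})$ of $t^*$. These nodes have disjoint interiors and volume $2^{-k}\operatorname{vol}\mathcal S^0$. Hence there are $O(1)$ of them at each of the $O(\log(1/\epsilon))$ possible depths.

For (iii), $g$ is a minimum of finitely many affine functions, one for each vertex of $y(\mathcal X)$. At a minimizer $t^*$ of $\psi$, (1) shows that only the vector $(1/t_j^*)_j$ attains this minimum. Thus $\psi$ has finitely many minimizers, and $g$ is affine near each of them.

By Lemma 2.1(ii), every sufficiently small node with $LB\le\psi^*$ lies in one of these neighbourhoods, where (2) is exact. Such a node contains a minimizer and has $LB=\psi^*$. Only finitely many nodes are larger. Once a small node is bisected, a child also has bound $\psi^*$, and every later iteration increases the depth by one. The depth bound in (i) completes the proof. ∎

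**Remark 5.2** The diameter hypothesis in (ii) holds for Maubach's bisection in every dimension [8], and for longest-edge bisection when $\bar p\le2$ [2, 9]. So changing only the choice of edge makes the instances of Theorem 5.1 logarithmic.

**Remark 5.3** We derived (i) from (3) instead of quoting [11, Theorem 4.2]. The volume comparison in that proof bounds the number of small simplices from below, whereas an iteration bound requires an estimate from above.

## 6 Conclusions

For large $\bar p$, the worst growth rate of OSSBBA on a fixed nondegenerate instance is $\epsilon^{-\Theta(\bar p)}$. The lower bound holds for most boxes in the range considered, with a suitably placed minimizer and a single negative exponent. Second-order bounds therefore do not remove the cluster problem under longest-edge branching, while a shape-regular rule does.

The result is asymptotic. The threshold $p_0$ is very large and has not been estimated, and the constant $1/6$ is not claimed to be optimal. The least dimension in which polynomial growth occurs, and the behaviour at a randomly placed minimizer, are not settled here.
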